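# Adaptive Exact Inference with Faster Preprocessing and, on Saturated Models, a Width-Independent Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a graphical model is edited and queried many times, much of the work of inference can be reused. For $n$ factors, domain size $d$ and an elimination tree of width $w$, the cluster tree of Sümer, Acar, Ihler and Mettu supports updates in $O(d^{3w}\log n)$ time and marginal queries in $O(d^{2w}\log n)$ time after $O(d^{3w}n)$ preprocessing. We improve this result in two ways. First, we keep both worst-case operation bounds while reducing preprocessing to $O(d^{2w+1}n)$ and space to $O(d^{w+1}n)$. Second, we consider *saturated* models, whose separators all have exactly $w$ variables and whose factors are full tables on their bags. On every sequence of table updates and factor-marginal queries for such a model, a lazy version of our algorithm takes $O(\log n)$ times the cost of the best subtraction-free circuit designed for that sequence. The constant is independent of $d$ and $w$. Both the preprocessing bound and this ratio are optimal, up to absolute constants, among algorithms that only add and multiply table entries and do not branch on their values.

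## 1. Introduction

Applications of graphical models often ask for marginals in a long series of closely related models. New evidence arrives, a parameter is re-estimated, or a mutation is tried in a protein. Adaptive inference aims to answer each question without repeating the whole computation.

The cluster tree of Sümer et al. (2011) does this in logarithmic time, but it triples the exponent in the width. It pays this price whether or not the sequence of operations calls for it. Consider a long Markov chain of order $w$ in which one interior factor keeps changing and a distant factor keeps being queried. Message passing spends $\Theta(d^{w+1}n)$ time per round, and the cluster tree bound is $O(d^{3w}\log n)$. Yet a single table summarizing the chain between the two factors brings the cost down to $O(d^{2w})$. Other sequences call for other tables, or for none.

In this paper we show how to decide online which tables to build. A table is built only if it at least halves the cost of crossing its cluster, and only after enough messages have crossed that cluster to pay for it.

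### 1.1 Related Work

Delcher et al. (1995) obtained logarithmic update and query times for tree-structured networks. Acar et al. (2008) and Sümer et al. (2011) extended this to general factor graphs and structural changes. The tripling of the width also appears in the balancing theorem of Bodlaender and Hagerup (1998). Korhonen (2025) removes the need for a supplied elimination tree: for treewidth at most $k$, he maintains a decomposition of width $9k+8$ in amortized time $2^{O(k)}\log n$. These results bound the cost of the hardest sequence of operations.

Several of our ingredients are familiar. We pass messages as Shafer and Shenoy (1990) do, and we use the topology trees of Frederickson (1997). Tables that skip part of a junction tree are the shortcut potentials of Kanagal and Deshpande (2009), which Ciaperoni et al. (2022) select for a known workload. Leaving small clusters unprocessed is a standard device. Buying an object once its rent equals its price goes back to Karlin et al. (1988).

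Our analysis counts parse trees in monotone circuits, following Jerrum and Snir (1982) and Komarath et al. (2020). It also carries unpaid debts through a shared computation, in the spirit of Okasaki (1998).

Guarantees for individual sequences are well studied for search trees (Demaine et al., 2007; Bose et al., 2020), and Derryberry (2009) connects them to partial sums. In those settings every elementary step has the same cost. In ours, the costs of two steps can differ by a factor exponential in $w$. We know of no earlier adaptive inference algorithm with a logarithmic competitive ratio independent of the width.

### 1.2 Contributions

Our first result holds for all models and allows changes to tables, to the arguments of factors and to the elimination tree. All bounds below are worst-case.

| | Preprocessing | Space | Update | Query |
|---|---|---|---|---|
| Sümer et al. (2011) | $O(d^{3w}n)$ | $O(d^{2w}n)$ | $O(d^{3w}\log n)$ | $O(d^{2w}\log n)$ |
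| Theorem 4 | $O(d^{2w+1}n)$ | $O(d^{w+1}n)$ | $O(d^{3w}\log n)$ | $O(d^{2w}\log n)$ |

Preprocessing and space both improve by a factor of $d^{w-1}$. A lazy version meets the same bounds in the amortized sense, and also spends only $O(d^{w+1}n)$ amortized time per query, the cost of inference from scratch (Theorem 3).

Our main result, Theorem 10, concerns this lazy version. Fix a saturated model and any sequence of table updates and factor-marginal queries. The total running time is $O(\log n)$ times the cost of the best circuit of additions and multiplications for that sequence, counting input and output. The circuit may depend on the entire future and need not respect the elimination tree. The ratio implied by the cluster tree bounds is exponential in $w$. For pairwise models on trees, our theorem also covers single-variable queries.

Both results are tight for algorithms that only add and multiply and do not branch on values. Sublinear operation times require $\Omega(d^{2w+1}n)$ preprocessing (Theorem 11), and no online algorithm has competitive ratio $o(\log n)$ (Theorem 12). Methods that subtract or divide, such as fast matrix multiplication, lie outside these lower bounds and outside our benchmark. We do not address the maintenance of an explicit MAP configuration.

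### 1.3 Outline

Section 2 fixes notation. Section 3 describes the algorithm, and Section 4 treats updates and proves the general bounds. Section 5 proves the competitive bound, Section 6 gives the lower bounds, and Section 7 lists open problems.

## 2. Background

We consider a function $g=\prod_t f_t(X_t)$ with $n\ge2$ factors, in which each variable takes $d\ge2$ values. A *query* names a factor $v$ and asks for the table $g(X_v)$ obtained by summing out all other variables. Any single-variable marginal follows from one such table. Arithmetic operations have unit cost.

### 2.1 Elimination Trees and Messages

An elimination tree $T$ has the factors as its vertices. The *separator* $S_e$ of an edge is the set of variables that occur on both sides of it. The *bag* of a factor $t$ is the union of $X_t$ and the separators at $t$.

We assume that $T$ has degree at most three, separators have at most $w$ variables, and bags have at most $w+1$, where $w\ge1$. The bounds on degree and separators are those used in Lemma 1 of Sümer et al. (2011). If a separator has $w+1$ variables, $w$ must be raised by one. We write $D=d^w$.

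The *partial marginal* of a set of factors is their product, with every variable that occurs only in the set summed out. The *message* on a directed edge is the partial marginal of the factors behind it. A message leaving $t$ is computed from $f_t$ and its *inputs*, the messages entering $t$ on the other edges. We call this computation a *factor step*.

For distinct edges $e,e'$, the *path* $[e,e']$ has $e$ as its first edge and $e'$ as its last. Its two end vertices are *outer*, and the others form its *spine*.

### 2.2 Saturated Models and Monotone Circuits

A model with an elimination tree is *saturated* if

1. every $X_t$ equals the bag of $t$;
2. every separator has exactly $w$ variables; and
3. the separators at any factor with $w+1$ variables are distinct.

We call a factor *large* if it has $w+1$ variables and *small* otherwise. Every separator at a small factor equals its argument set.

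In a saturated model, put $\delta[e,e']=|S_e\setminus S_{e'}|$. This quantity is symmetric and subadditive under concatenation. It cannot increase on passing to a subpath, because $S_e\cap S_{e'}$ lies in every intermediate separator. A path with one spine factor has $\delta=1$ if that factor is large and $\delta=0$ otherwise. Hence $\delta=0$ exactly when the whole spine is small.

Given a sequence of table updates and queries, regard the entries of all supplied tables as distinct indeterminates. A *monotone circuit* for the sequence computes every entry of every answer from these indeterminates and positive constants, using binary additions and multiplications. Define
$$
\mathrm{OPT}=(\text{least number of gates in such a circuit})+(\text{total size of all supplied tables and all answers}).
$$
A *semiring algorithm* is one that uses only these operations and whose choices do not depend on numerical values. Its execution is a monotone circuit. Sum-product, the cluster tree and our algorithms are all of this kind.

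Markov chains of order $w$ are saturated. So is a model on a tree with unary and pairwise factors, with $w=1$, once each variable of degree $k$ is represented by a path of $k$ unary factors. The extra factors raise OPT by at most a constant factor, since a circuit can absorb their product into the original unary table.

### 2.3 Cluster Trees

A *cluster tree* is a binary hierarchy of connected sets of factors, called clusters. Its leaves are single factors and its root is $T$. Every non-leaf cluster is the disjoint union of its two children and has at most two boundary edges.

We use the following result on topology trees (Frederickson, 1997). A cluster tree with $h=O(\log n)$ levels can be built in $O(n)$ time. When one edge of $T$ is exchanged for another, it can be repaired in $O(\log n)$ worst-case time. The repair replaces $O(\log n)$ clusters, and every other cluster keeps its subtree.

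A cluster with one boundary edge is *pendant*. A cluster with two boundary edges is a *piece*, and we identify it with the path between those edges. A *compound* piece is the union of two pieces. Every other piece is *elementary*: it is either a factor of degree two, or a factor of degree three together with a pendant cluster.

## 3. Computing Marginals with Deferred Shortcuts

The *shortcut* of a piece is its partial marginal. It carries a message across the piece in one step. We first decide which shortcuts are worth having, and then when to build them.

### 3.1 Prices and Savings

We give each factor a cost $z_t$ and each compound piece a *rank* $r(c)$, in one of two ways.

- **Exact labels**, for a saturated model of fixed structure: $z_t=d^{|X_t|}$, and $r(J)=d^{\delta(J)}$ for every path $J$.
- **Default labels**, for any model: $z_t=d^{w+1}$ and $r(c)=D$.

The *size* is $s=Dr$. Under either labeling, a factor step takes $O(z_t)$ time and applying a shortcut takes $O(s(c))$ time.

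The *price* $\pi$ of a single factor $t$, or of an elementary piece with spine $t$, is $z_t$. A compound piece $c$ with children $c',c''$ is *eligible* if $\pi(c')+\pi(c'')\ge2s(c)$. Its price is then $s(c)$, and otherwise its price is $\pi(c')+\pi(c'')$. Its *saving* is
$$
\sigma(c)=\pi(c')+\pi(c'')-\pi(c).
$$
Thus $\pi(c)\le2s(c)\le2D^2$ and $0\le\sigma(c)\le4D^2$. Ineligible pieces have saving zero, and eligible pieces satisfy
$$
s(c)\le\sigma(c),\qquad \pi(c')+\pi(c'')\le2\sigma(c).\tag{1}
$$

Savings telescope. If we start from a piece $c$ and repeatedly split compound pieces into their children, then
$$
\sum_{\text{remaining pieces}}\pi=\pi(c)+\sum_{\text{split pieces}}\sigma.\tag{2}
$$
Each factor is the spine of at most one elementary piece, so over the whole cluster tree
$$
\sum_c\sigma(c)\le d^{w+1}n.\tag{3}
$$

The *components* of an eligible piece are obtained by splitting it once and then splitting ineligible compound pieces until none remains.

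**Lemma 1** *Given the shortcuts of its eligible components and the pendant messages of its elementary components, the shortcut of an eligible piece $c$ can be built in $O(r(c)\sigma(c))$ time and $O(s(c))$ working space.*

**Proof** Multiply the components in order, starting at a boundary edge $e$ and summing out variables as early as possible. Suppose the product so far covers $[e,e']$. The next multiplication involves $S_e\setminus S_{e'}$, which has at most $r(c)$ assignments. Its other variables lie in the bag or the two separators of the next component, and their number of assignments is at most that component's price. By (1) and (2), the prices of the components add up to at most $2\sigma(c)$. Each intermediate table has at most $s(c)$ entries. ∎

### 3.2 Computing Marginals

Each factor has a *stamp*, the time at which an update last touched it, initially zero. The stamp of a cluster or message is the largest stamp of its factors. Each pair $(c,e)$ of a cluster and one of its boundary edges keeps a cached message, a counter and possibly a shortcut. *Resetting* $c$ erases these data.

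Section 4 verifies that, between resets of $c$, the stamp of the message leaving on $e$ never decreases, and that equal stamps mean equal messages. The following procedure returns this message, given the messages entering $c$ on its other boundary edges.

```
Send(c, e)
  τ := maximum of the stamps of c and of the entering messages
  if the cache of (c,e) has stamp τ, return the cached message
  if c is a single factor, perform a factor step
  else if (c,e) has a shortcut, apply it
  else expand the call:
      let c'' be the child with boundary edge e, let c' be the
        other child, and let e' be the edge joining them
      Send(c', e');  Send(c'', e)
      if c is eligible and this is expansion number r(c)+1
        of (c,e) since the last reset, build the shortcut
  cache the result with stamp τ and return it
```

A call is *executed* if it misses the cache. To answer a query at $v$, we walk from the root to the leaf $v$. At each cluster we call Send on the child that does not contain $v$, using the edge that joins the children. All messages entering the current cluster are therefore known at every stage. At the leaf we combine them with $f_v$.

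**Lemma 2** *Whenever Send builds a shortcut, the data required by Lemma 1 are available.*

**Proof** Suppose a compound piece has been expanded $k$ times in one direction since its last reset. The stamps of these calls strictly increase. From the second call on, the stamp exceeds that of the piece, so it comes from the entering message and is inherited by both child calls. In the first call, the children's stamps are no larger than the parent's. Each child has thus seen $k$ distinct stamps, and has been executed at least $k$ times since its own last reset.

Ineligible compound pieces expand at every execution. By induction, every component of $c$ has been executed at least $r(c)+1$ times. An eligible component has rank at most $r(c)$, so it has built its shortcut. An elementary component has cached its pendant message, if it has one. ∎

In all that follows, we charge the building of a shortcut to expansions $2,\dots,r(c)+1$, at $O(\sigma(c))$ each.

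## 4. Updates

An update replaces one table, adds or removes one argument of a factor and supplies its new table, or exchanges one edge of $T$ for another. The assumptions of Section 2.1 must hold after each update. Constant factors can serve as placeholders for factors to be inserted later.

### 4.1 Resetting Clusters

A table update touches its factor. An edge exchange touches the endpoints of both edges. Adding or removing an argument $x$ touches the edited factor and one other factor containing $x$, if there is one. We repair the cluster tree and reset every cluster that is new or contains a touched factor. Recomputing the stamps and prices of these $O(\log n)$ clusters takes $O(\log n)$ time.

A set of untouched factors keeps its partial marginal. Indeed, if the edited argument $x$ occurs in the set, then it also occurs in the other touched factor, so it is summed out neither before nor after the update. Moreover, if the set behind an edge contains no touched factor after an exchange, then it was already the set behind that edge. This proves the property of stamps used in Section 3.2.

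To recognize variables that can be summed out, each stored table records how many of its factors contain each of its arguments. We compare this with the total number of occurrences, at a cost of $O(w)$ per table operation.

### 4.2 Running Time

**Theorem 3** *Under either labeling, the algorithm uses $O(d^{w+1}n)$ space. Its total time for initialization, $u$ updates and $q$ queries is bounded by both*
$$
O\big(d^{2w+1}n+(u\,d^{3w}+q\,d^{2w})\log n\big)
\quad\text{and}\quad
O\big((q+1)d^{w+1}n+u(d^{w+1}+\log n)\big).
$$

**Proof** The space bound follows from (1) and (3).

By (2), a call on a piece $c$ costs $O(\pi(c))$ plus $O(\sigma)$ for each compound expansion in its recursion. This excludes the work of executed calls on pendant clusters, which we count separately. A pendant cluster is executed at most once between resets, and a query makes at most $h$ direct calls. The price terms therefore total $O((n+(u+q)h)D^2)$.

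Between resets, an eligible piece is expanded at most $2(r(c)+1)$ times, at a total cost of $O(D\sigma(c))$. By (3), the initial clusters contribute $O(d^{2w+1}n)$. Each reset adds $O(D^3)$. This gives the first bound.

For the second bound, note that each cluster is called at most once per query. A factor step costs $O(d^{w+1})$. Applying a shortcut or expanding a compound piece costs $O(1+\sigma(c))$, including the charge for building. Now apply (3). ∎

**Theorem 4** *For every model there is a data structure with $O(d^{2w+1}n)$ preprocessing time and $O(d^{w+1}n)$ space that supports updates in $O(d^{3w}\log n)$ and queries in $O(d^{2w}\log n)$ worst-case time.*

**Proof** Use default labels and work eagerly. At initialization and after each update, visit the new and reset clusters bottom-up. Build the shortcut of each eligible piece, for use in both directions, and cache the message of each pendant cluster.

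By (2), any call on a piece now costs $O(\pi(c))=O(D^2)$. Hence a pendant message takes $O(D^2)$ time and a query takes $O(hD^2)$. A shortcut takes $O(D\sigma(c))=O(D^3)$ time, which gives the update bound. Summing with (3) gives the preprocessing bound, and the space bound is as before. ∎

Both theorems hold over any commutative semiring, and so also apply to max-marginals.

## 5. Competing with the Best Circuit

We now fix a saturated model, exact labels, and a sequence of $u$ table updates and $q$ queries. We first show that any circuit for the sequence implicitly sends messages along paths and pays for a fraction of each of our shortcuts. We then charge our algorithm to these paths and payments.

### 5.1 Paths and Runs

The *blocks* of a path $J$ are the maximal clusters that meet its spine and contain neither outer vertex. Let $\pi(J)$ be the sum of their prices. In sums, $c\subseteq J$ ranges over the compound pieces that are subpaths of $J$.

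**Lemma 5** *A cluster that meets the spine of $J$ and contains neither outer vertex is either a single factor of degree three or a piece that is a subpath of $J$. Moreover,*
$$
\pi(J)=\sum_{t\in\operatorname{spine}(J)}z_t-\sum_{c\subseteq J}\sigma(c)\le4h\,s(J).\tag{4}
$$

**Proof** The path enters and leaves such a cluster through two boundary edges, which proves the first claim. The blocks partition the spine, so the equality follows from (2). Each block is the sibling of a cluster containing an outer vertex, so there are at most $2h$ blocks. Each has price at most $2s(J)$, since $\delta$ is monotone. ∎

From now on, a *message* means a directed edge together with a stamp. The stamp determines the versions of all tables behind the edge. A query *requires* the current messages directed toward its factor, and we consider only messages required by some query. A *consumer* of a message is a message or query that has it as an input. A message is *large* if it leaves a large factor of degree at least two.

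A *run* consists of messages $\mu_1,\dots,\mu_k$ and a *source* $\mu_0$, where each $\mu_{i-1}$ is an input of $\mu_i$. The source is not counted as a member. The edges of $\mu_0,\dots,\mu_k$ form a path, and we apply the notation for paths to the run. Every call on a piece has a run along that piece.

### 5.2 Viewing Circuits as Collections of Runs

Let $C$ be a monotone circuit for the sequence, with $|C|$ gates, all leading to outputs. Suppose a gate $\gamma$ leads to an output of a query at $v$. Nothing cancels, so there is a monomial whose product with any monomial of $\gamma$ appears in that output. Hence all monomials of $\gamma$ take one entry from each table of the same set $A(\gamma)$. These tables are current at the query, and the entries agree on shared variables.

Let $P(\gamma)$ be the set of variables of $A(\gamma)$ that have the same value in all monomials of $\gamma$. By the same argument, it contains every variable of $A(\gamma)$ that also occurs outside $A(\gamma)$ or in $X_v$. At a product gate, $A$ is the disjoint union and $P$ is the union of the corresponding sets of the operands. At a sum gate, $A$ is that of either operand and $P$ can only shrink.

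Choose an assignment $x$ of all variables uniformly at random. Call a gate or input *active* if one of its monomials agrees with $x$. This has probability at most $d^{-|P(\gamma)|}$. Each active sum gate $\gamma$ has an active operand, and we select one, $\gamma^-$. Taking expectations over the two operands of each sum gate shows that some $x$ satisfies
$$
\sum_{\text{active sums }\gamma}d^{|P(\gamma^-)|}\le2|C|.\tag{5}
$$

Fix this $x$. Each query has one active output. Following both operands at products and the selected operand at sums gives the *parse tree* of the query. We consider only gates that lie in a parse tree and have $A(\gamma)\ne\emptyset$. Within one parse tree, the gates containing a given factor form a chain.

An edge incident with $A(\gamma)$ is *cut* in $\gamma$ if its separator lies in $P(\gamma)$. Edges leaving $A(\gamma)$ are cut, and so are the edges at $v$ when $v\in A(\gamma)$. An edge at $t\in A(\gamma)$ is *open* at $t$ if it is cut or some cut edge lies beyond it. The edge from $t$ toward $v$ is always open. Everything beyond an edge that is not open belongs to $A(\gamma)$.

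The *parts* of $\gamma$ are of two kinds.

- A *fork* is a factor with three open edges. We give it $\delta=1$ if it is large and $\delta=0$ otherwise.
- A *segment* is a path along open edges whose spine is a maximal chain of factors with exactly two open edges, joined by uncut edges.

Each end edge of a segment is either cut or leads to a fork.

An input from the table of $t$ has one part, unless $t$ is a leaf. At a product gate, each factor keeps its open edges and each edge keeps its cut status, because shared variables are fixed in both operands. The parts are thus those of the operands.

At a sum gate, edges can only cease to be cut or open. A part of $\gamma^-$ either lies within a part of $\gamma$ or is *dropped*, meaning that each of its factors is left with one open edge. A dropped part defines a run directed along the remaining open edges; for a fork, we take either input as the source. All tables behind this run lie in $A(\gamma)$, so it is required by every query whose parse tree contains $\gamma$.

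Let $\mathcal R$ be the family of dropped runs with $\delta\ge1$, indexed by gate and part. The *runs of a query* are those members dropped in its parse tree.

**Lemma 6** *Let $\gamma$ be a sum gate and let $p=|P(\gamma^-)|-w$.*

*(a) Each part of $\gamma^-$ has $\delta\le p$. These values add up to at most $4p$, and to at most $p$ if there are no forks.*

*(b) Let $Q$ be a segment of $\gamma$ that is not a segment of $\gamma^-$. Then $\delta(Q)<p$. The parts of $\gamma^-$ that form $Q$ can be divided into groups, each a single part or a segment with an adjacent fork, so that the groups' maximum values of $\delta$ add up to at most $p$.*

**Proof** Root $T$ at an edge $e_0$ that is cut in $\gamma^-$. Each large factor has one *new* variable, absent from the separator above it. New variables are distinct and lie outside $S_{e_0}$. Call a factor *pinned* if its new variable lies in $P(\gamma^-)$. There are at most $p$ pinned factors.

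If $[e,e']$ runs downward and $e'$ is cut, then each variable of $S_{e'}\setminus S_e$ is new at a pinned factor of its spine. Thus, if a part is extended downward to a cut edge, the extended spine has at least as many pinned factors as the part's value of $\delta$.

(a) Name the two lower edges of each fork left and right. Extend a fork through its right edge and then along open edges, turning left at every later fork, until a cut edge is reached. The resulting tails, excluding their starting forks, are disjoint. A segment that ends at a cut edge needs no extension. A segment that ends at a fork uses that fork and its tail.

A factor lies in at most four extended parts: its own, the segment above it if it is a fork, and two that share a tail through it. Without forks, the parts are not extended and are disjoint.

(b) There are cut edges of $\gamma$ at or beyond both ends of $Q$, so $|P(\gamma)|\ge w+\delta(Q)$. The parts have changed, so $P(\gamma)$ is a proper subset of $P(\gamma^-)$. Hence $\delta(Q)<p$.

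Take one of these two cut edges as $e_0$. Group each segment whose lower edge is uncut in $\gamma^-$ with the fork below it, provided that fork is on the spine of $Q$. Leave the other parts single. Extend every group containing a fork through the edge that leaves $Q$ at that fork. Any other group ends at a cut edge or is the last group, which we extend beyond $Q$. The extended spines are disjoint, and each has at least as many pinned factors as its group's maximum $\delta$. ∎

We need two numerical facts. Since $d^y/y$ is nondecreasing on the positive integers, integers $1\le y_i\le p$ with $\sum_i y_i\le\kappa p$ satisfy
$$
\sum_i d^{y_i}\le\kappa d^p.\tag{6}
$$

**Lemma 7** *Let $p>\delta\ge1$ and $1\le\delta_1,\dots,\delta_k\le\delta$ be integers with $\sum_i\delta_i\le p$. Then $\sum_i(d^{\delta_i}+2d)-d^\delta\le11d^{p-\delta}$.*

**Proof** Put $m=p-\delta$ and $\phi(y)=d^y-1$, a convex and superadditive function. The left side equals $d\sum_i\phi(\delta_i-1)+3kd-d^\delta$. For $k=1$ it is at most $2d$.

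Suppose $2\le k\le m+1$. The arguments of $\phi$ are each at most $\delta-1$, and their sum is at most $(\delta-1)+(m+1-k)$. Shifting mass to the largest argument and then combining the others gives $\sum_i\phi(\delta_i-1)\le\phi(\delta-1)+\phi(m+1-k)$. The left side is therefore at most $d^m+3(m+1)d\le7d^m$.

Suppose $k\ge m+2$. The arguments now add up to at most $\delta-2$, and $k\le\delta+m$. The left side is at most $3md+d(3\delta-d^{\delta-2})\le3d^m+8d$. ∎

A *version* of a piece is the piece together with a stamp. Segments and runs determine the versions of the pieces that are their subpaths.

**Lemma 8** *The family $\mathcal R$ has the following properties.*

*(a) The runs of a query are disjoint and contain every large message that the query requires.*

*(b) $\sum_{R\in\mathcal R}s(R)\le8|C|$.*

*(c) There are numbers $\theta(c)\in[0,1]$, indexed by versions of compound pieces, such that*
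$$
\sum_c r(c)\theta(c)\sigma(c)=O\big(h|C|+D(n+uh)\big)
$$
*and $\sum_{c\subseteq R}(1-\theta(c))\sigma(c)\le4h\,s(R)$ for every $R\in\mathcal R$.*

**Proof** (a) A factor is dropped at most once in a parse tree. At the output of a query at $v$ we have $P=X_v$. If a large factor $t\ne v$ had an open edge pointing away from $v$, a cut separator in that direction would lie in $X_v$. It would then equal two separators at $t$, contrary to saturation. So every large non-leaf factor other than $v$ is dropped.

(b) By Lemma 6(a) and (6), the members of $\mathcal R$ dropped at $\gamma$ have total size at most $4d^{|P(\gamma^-)|}$. Now use (5).

(c) Let $K=4hD$. Processing gates from inputs to outputs, we give each segment $Q$ a vector $\theta_Q$ with entries in $[0,1]$, indexed by its compound pieces and equal to one on pieces of rank one. We maintain
$$
\Phi(Q):=\sum_{t\in\operatorname{spine}(Q)}z_t-\sum_{c\subseteq Q}\theta_Q(c)\sigma(c)\le K\,r(Q).\tag{7}
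$$
This holds at inputs. By (4), it also holds for any path whose entries are all one, and in particular for paths of rank one. Unchanged segments keep their vectors.

Consider a new segment $Q$ at a sum gate, with $\delta=\delta(Q)\ge1$. It inherits the entries of its constituent segments, and its other entries of rank above one start at zero. Let $\delta_1,\dots,\delta_k$ be the positive group maxima from Lemma 6(b). Group $i$ contributes at most $K(d^{\delta_i}+d)$ to $\Phi$. The remaining groups form at most $k+1\le kd$ paths of rank one, each contributing at most $K$. Since $\Phi$ is subadditive under concatenation,
$$
\Phi(Q)\le K\sum_i(d^{\delta_i}+2d).
$$

If (7) fails, raise entries of $\theta_Q$ until it holds with equality. This is possible by (4). Put $p_Q=\max(\delta+1,\sum_i\delta_i)$, so that $p_Q\le p$ by Lemma 6(b). Every piece in $Q$ has rank at most $d^\delta$. By Lemma 7, the raise increases $\sum_c r(c)\theta_Q(c)\sigma(c)$ by at most $11Kd^{p_Q}$.

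By subadditivity of $\delta$, the number $p_Q$ is at most twice the total $\delta$ of the parts forming $Q$. Lemma 6(a) gives $\sum_Qp_Q\le8p$. By (6), all raises at this gate cost $O(Kd^p)$, and by (5) all raises in the circuit cost $O(h|C|)$.

For a version of rank above one, let $\theta(c)$ be its largest entry in any vector, or zero if it has none. This is at most the sum of its raises. For rank one let $\theta(c)=1$; there are $O(n+uh)$ such versions, each with saving $D$. This proves the first bound.

Finally, (4) gives $\Phi(Q)=\pi(Q)+\sum_{c\subseteq Q}(1-\theta_Q(c))\sigma(c)$. The second bound therefore follows from (7) for dropped segments, and it is trivial for forks. ∎

### 5.3 Charging the Algorithm

Runs of different queries may overlap. We next replace them by disjoint runs.

**Lemma 9** *There is a family $\mathcal S$ of disjoint runs, called stretches, that contains every large message. Each message of a stretch, other than the last, has the next message as its only consumer. Each stretch can be assigned to a member of $\mathcal R$ of which it is a subrun, with at most two stretches assigned to any member.*

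**Proof** Call a message *terminal* if it ends a member of $\mathcal R$, is consumed by a query, or has several consumers. Starting at any large message, follow unique consumers until the first terminal message $\mu$. A member of $\mathcal R$ that contains the starting message contains this whole chain.

Fix such a $\mu$ and any query that requires it. By Lemma 8(a), all chains ending at $\mu$ lie in a single run of that query. The longest of them is the stretch of $\mu$; it takes its source from the run to which we now assign it. Different stretches are disjoint.

If $\mu$ ends a member of $\mathcal R$, assign its stretch to that member. Otherwise, every query requiring $\mu$ has a run that continues past $\mu$. So $\mu$ is consumed by no query, and hence by at least two messages. Choose the consumer that is first required latest, say by query $j$, and assign the stretch to the run $R$ of query $j$ that contains it.

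In this second case, $\mu$ was required before query $j$, and no later message of $R$ was. Thus $R$ determines $j$, as the first query to require its last message, and then determines $\mu$. Each run receives at most one stretch in each case. ∎

We will use the following consequence. *If a run shares a message with a stretch, then the two agree on all their common edges.* Upstream this holds because a message determines its inputs. Downstream it holds because consumers are unique.

**Theorem 10** *For every saturated model and every sequence of table updates and factor-marginal queries, the online algorithm of Section 3 with exact labels runs in total time $O(\mathrm{OPT}\cdot\log n)$. The implied constant is absolute.*

**Proof** Take $C$ to be a smallest circuit. Since OPT counts input and output, $D(n+u+q)\le\mathrm{OPT}$. Lemmas 5, 8 and 9 give
$$
D|\mathcal S|=O(\mathrm{OPT}),\qquad
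\sum_{J\in\mathcal S}\Big(\pi(J)+\sum_{c\subseteq J}(1-\theta(c))\sigma(c)\Big)=O(h\,\mathrm{OPT}).\tag{8}
$$
Initialization, resets, the final step of each query and factor steps at leaves of $T$ cost $O(h\,\mathrm{OPT})$. We divide the other work into three classes.

*Calls inside a stretch.* Call an executed call on a piece *inner* if its run is a subrun of a stretch $J$. Suppose its piece is not a block of $J$. By Lemma 5, the parent piece is also a subpath of $J$. The call cannot come directly from a query in the sibling: by uniqueness of consumers, that query would require the message with which $J$ leaves the sibling. So it comes from a call on the parent, which is also inner.

Inner calls therefore form recursion trees rooted at blocks, and each block of each stretch is executed at most once. By (2), their cost is $O(\sum_J\pi(J))$ plus $O(\sigma(c))$ per expansion. This includes the factor steps of elementary pieces, but not the work of executed calls on pendant clusters.

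Suppose a version of an eligible piece lies in $N_c$ stretches. Its number of inner expansions is at most
$$
\min\{N_c,4r(c)\}\le(1-\theta(c))N_c+4\theta(c)r(c).
$$
Multiply by $\sigma(c)$ and sum. By (8) and Lemma 8(c), the total is $O(h\,\mathrm{OPT})$.

*Calls crossing the boundary of a stretch.* A run along a piece is *late* if its source has a larger stamp than the piece. All its messages then have the same stamp, so the piece and any one message determine the run. Between resets, every execution of $(c,e)$ after the first has a late run. In particular, this covers all applications of shortcuts and all expansions charged for building them.

Let $\mathcal L$ be the set of late runs along compound pieces that share a message with a stretch but are not subruns of it. For a given stretch $J$, the piece of such a run contains an outer vertex of $J$, by Lemma 5 and the consequence of Lemma 9. There are at most $2h$ such pieces. Each carries at most one late run meeting $J$, since $J$ determines its direction and stamp. Hence $|\mathcal L|\le2h|\mathcal S|$.

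A late run along a compound piece splits into two late runs along the children, and each late run is a half of at most one late run. By telescoping, $\sum_{\mathcal L}\sigma$ is at most the total price of the halves that are not themselves in $\mathcal L$. Such a half is of one of three kinds.

- It meets no stretch. Then its spine is small and its price is $D$.
- It is a subrun of a stretch. Then it is a block of that stretch, since its parent is not a subrun.
- It is elementary, and its message lies in a stretch that enters the factor by a different edge. Then that factor is a block of the stretch, with the same price.

No block arises twice, so
$$
\sum_{\mathcal L}\sigma\le2D|\mathcal L|+\sum_J\pi(J)=O(h\,\mathrm{OPT}).
$$
Each member of $\mathcal L$ is executed at most once. By (1), this sum pays for its shortcut application or building charge.

*Remaining work.* There are $O(n+uh)$ executions on pendant clusters. There are also $O(n+uh)$ executions on compound pieces whose runs are not late. Any other non-inner execution on a compound piece is in $\mathcal L$ or has rank one. Compound pieces of rank one are eligible, so they are expanded $O(n+uh)$ times in all.

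Every call not made by an inner call comes from a query or from one of the expansions just counted, possibly through one elementary piece. There are thus
$$
M=O\big(n+h(u+q+|\mathcal S|)\big)
$$
such calls. Bookkeeping, steps at small factors, and shortcuts of rank one cost $O(D)$ per call, and $DM=O(h\,\mathrm{OPT})$.

Only steps producing large messages remain. Such a message lies in a stretch $J$. If its factor is on the spine of a block that is a piece, then the factor's elementary piece is a subpath of $J$, and the step is part of an inner call. Otherwise the factor is itself a block of $J$. The step is executed at most once and is paid for by $\pi(J)$.

Since $h=O(\log n)$, the theorem follows. ∎

## 6. Lower Bounds

We show that, for semiring algorithms, neither the preprocessing time of Theorem 4 nor the ratio of Theorem 10 can be improved.

### 6.1 Preprocessing

**Theorem 11** *Let $n\ge8$, and consider the chain $f_i(x_i,\dots,x_{i+w})$, $1\le i\le n$. Every monotone circuit for $q$ rounds, each updating $f_1$ and then querying $f_n$, has $\Omega(\min\{q,d^w\}\,d^{w+1}n)$ gates.*

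**Proof** The chain is saturated and has no forks, and a path with $k$ spine factors has $\delta=\min(k,w)$. The runs of different queries are different, because they depend on different versions of $f_1$. If the runs of every query have total rank at least $nd/2$, Lemma 8(b) gives $|C|\ge q\,d^{w+1}n/16$.

Otherwise, since $\delta\le d^{\delta-1}$ for $\delta\ge1$, the runs of some query have total $\delta$ less than $n/2$. In its parse tree, the $n-2$ interior factors start as segments with $\delta=1$, and all end in these runs. Concatenations therefore reduce the total $\delta$ by more than $n/2-2$.

Suppose a sum gate $\gamma$ reduces it by $y>0$. Some new segment then has $\delta=w$, so the parts of $\gamma^-$ have total $\delta$ at least $w+y$. Lemma 6(a) gives $d^{|P(\gamma^-)|}\ge d^{2w+y}\ge y\,d^{2w+1}$. By (5), $2|C|\ge(n/2-2)d^{2w+1}$. ∎

Take $q=d^w$. It follows that a semiring algorithm whose operations take $o(n)$ time, for fixed $d$ and $w$, needs $\Omega(d^{2w+1}n)$ preprocessing as $n$ grows. This remains true if only single-variable queries are supported. Each entry of a factor marginal can be obtained by setting the factor's other entries to zero and summing one single-variable marginal.

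### 6.2 The Competitive Ratio

The next proof counts stored products that an update makes useless, as in the semigroup lower bounds of Fredman (1981).

**Theorem 12** *For all $d\ge2$ and $w\ge1$, every online semiring algorithm, even a randomized one, has competitive ratio $\Omega(\log n)$ on saturated models.*

**Proof** Take a path of $n$ factors, all on the same $w$ variables. Update each factor once, in uniformly random order, with a query before each update. A circuit that knows the order computes prefix products of the new tables and suffix products of the old ones. Hence $\mathrm{OPT}=O(Dn)$ for every order.

Now fix one of the $D$ assignments and a query at which $m$ factors remain to be updated. In the online algorithm, the multiplications producing this entry of the answer form a binary tree with $n$ leaves. By Kraft's inequality, those $m$ leaves have average depth at least $\log_2m$. So, in expectation, at least $\log_2m$ gates of the tree involve the table that is replaced next.

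These gates appear in no later answer, and different assignments use different gates. The expected number of gates is therefore at least $D\log_2n!=\Omega(Dn\log n)$. ∎

## 7. Conclusion

Building only those cluster tables that halve the cost of passing a message reduces the preprocessing time of adaptive inference to $O(d^{2w+1}n)$ and its space to $O(d^{w+1}n)$. If each table is also postponed until it has been paid for, then on saturated models of fixed structure the algorithm is within $O(\log n)$ of the best monotone circuit for every sequence of table updates and factor-marginal queries.

The competitive guarantee leaves three cases open. In unsaturated models, useful tables may have many narrow boundary edges, whereas ours have two. For $w\ge2$, a single-variable query asks for much less than a factor marginal, and a circuit can exploit this by propagating the query backward. Finally, we support structural changes but do not prove a competitive bound for them.
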